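\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algbox}[1]{\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}#1\end{minipage}}\medskip}

\begin{document}

\title{Local Clustering Without Remembering the Cluster,\\
and Almost-Linear Time Graph Partitioning\\ in Polylogarithmic Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local clustering algorithms find a set of low conductance near a given vertex in
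time roughly proportional to its volume. They also use memory proportional to its
size. We show that this memory is unnecessary.

For every fixed $\varepsilon>0$, we give a local algorithm that uses
$O(\log^2(m/\phi))$ bits of memory on a graph with $m$ edges. Started from a
typical vertex of a set of volume at most $k$ and conductance at most
$\phi^2/\mathrm{polylog}(m/\phi)$, it prints a cluster of conductance at most
$\phi$ lying mostly inside that set. Its running time exceeds the volume of the
cluster by a factor of $k^{\varepsilon}(\log m/\phi)^{O(1)}$. The output is
write-only, and a vertex may be printed more than once.

As an application, we print a sparse cut whose balance is optimal up to a
polylogarithmic factor, in time $m^{1+\varepsilon}(\log m/\phi)^{O(1)}$ and with
the same memory.
\end{abstract}

\section{Introduction}

Must an algorithm be able to remember a cluster in order to find it quickly?

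Spielman and Teng~\cite{ST} introduced local clustering as a primitive for massive
graphs, and remarked that for such inputs space is a more serious obstacle than
time. Their algorithm \texttt{Nibble} stores a truncated random walk, sorts its
entries, and returns a prefix of the sorted order. So the memory it needs is at
least the size of the cluster. When it is used to partition a graph, this can be
a constant fraction of all the vertices.

We show that a logarithmic number of machine words suffices, at a small cost in
running time, and with the same quadratic relation between the conductance that
is assumed and the conductance that is achieved.

\subsection{Local Clustering in Small Space}

Our algorithms may ask for the degree of a vertex and for its $i$th neighbor.
They cannot write on the graph. They print vertices on a write-only stream, and
their output is the \emph{set} of vertices printed. Repetitions are allowed.
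Equivalently, each vertex has an output bit that can be set but never read.

Our main result, Theorem~\ref{thm:graze}, concerns an algorithm called
\texttt{Graze}. Fix $\varepsilon>0$, and let $S$ be any set of volume at most $k$,
at most two thirds of the total, and of conductance at most
$\phi^2/\mathrm{polylog}(m/\phi)$. For half of the starting vertices in $S$, by
volume, \texttt{Graze} prints with probability $9/10$ a set $C$ of conductance at
most $\phi$ that has nine tenths of its volume in $S$. It takes time
$\mu(C)\,k^{\varepsilon}(\log m/\phi)^{O(1)}$, where $\mu(C)$ is the volume of
$C$, and uses $O(\log^2(m/\phi))$ bits. We assume nothing about the internal
structure of $S$. In Section~\ref{sec:partition} we use the same machinery to
partition graphs.

The running time and the conductance guarantee of \texttt{Nibble} have been
improved by Andersen, Chung and Lang~\cite{ACL}, Andersen and Peres~\cite{AP},
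Oveis Gharan and Trevisan~\cite{OT}, and Kwok and Lau~\cite{KL}. Li, Xu, Yang and
Zhou~\cite{LXYZ} recently obtained time $k^{1+o(1)}$, independent of $\phi$. All
of these algorithms store a vector or a set at least as large as their output.

Random walks can of course be simulated in small space, even
deterministically~\cite{MRSV}. But a typical vertex of a bounded-degree cluster of
volume $k$ has probability about $1/k$, so deciding by direct sampling whether it
lies above the threshold takes about $k$ walks. Listing the cluster this way takes
time about $k^2$. Das Sarma, Gollapudi and Panigrahy~\cite{DGP} use estimated
probabilities to find the restriction of a sparse cut to a sample of the vertices
in a graph stream. Shen, Zhu, Peng and Huang~\cite{SZPH} trade memory against
query time in membership oracles for graphs with a planted clustering. Time--space
tradeoffs for connectivity go back to Broder, Karlin, Raghavan and
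Upfal~\cite{BKRU}. We know of no earlier algorithm that lists a cluster of an
arbitrary graph in almost-linear time with memory polynomially smaller than the
cluster.

Our exponents are large: that of the logarithm is $O(\varepsilon^{-3})$, and that
of $1/\phi$ is an absolute constant that we have not optimized. We do not know
whether repetitions in the output, or the factor $k^\varepsilon$, can be avoided.

\subsection{Sharing Expensive Decisions}

The cluster we want is a level set of a function $f$ of small Dirichlet energy,
obtained from a PageRank vector as in~\cite{ACL}. One evaluation of $f$ costs
about $k$, so we can afford only about $K=k^\varepsilon$ evaluations. We make them
at random vertices, called \emph{anchors}. Each anchor lends its value to a family
of bump functions, called \emph{grains}, and we replace $f$ by the maximum of the
grains. A grain can be evaluated at cost about $k/K$. A level set of a maximum is
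a union of level sets, so we can handle the grains one at a time and forget each
when we are done with it. After $1/\varepsilon$ generations, evaluation is cheap
enough to be done at every vertex.

The difficulty is to do this without much increasing the energy. In some parts of
a graph a walk spreads over volume $k/K$ in a few steps, and in others it takes a
long time. These parts may be interleaved arbitrarily. We shape the grains using a
walk that is killed at a rate that varies from vertex to vertex. The rate is high
enough that the walk often dies before it has spread too far, and low enough that
the errors made in borrowing values from anchors are paid for by the energy of $f$.

Several ingredients are borrowed. Extending a function from a sample by random
bumps is in the spirit of Lee and Naor~\cite{LN}, and our random thresholds are
those of correlated sampling~\cite{KT}. The killing rates are equilibrium
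measures, defined by last exits~\cite{Chung}. The inequalities of
Section~\ref{sec:basic} are discrete forms of standard Schur complement, trace and
Caccioppoli inequalities. We replay walks with Nisan's generator~\cite{Nisan},
following Indyk~\cite{Indyk}.

\section{Clusters in Small Space}

Let $G=(V,E)$ be an unweighted undirected graph with $m$ edges and no isolated
vertices. Self-loops are allowed. We write $d(u)$ for the degree of $u$,
$\mu(S)=\sum_{u\in S}d(u)$ for the volume of $S$, and $\partial S$ for the set of
edges leaving $S$. The conductance of $S$ is
$\Phi(S)=|\partial S|/\min(\mu(S),\mu(V\setminus S))$. We let $\psi_S$ be the
distribution on $S$ proportional to degree, and set $\clip(t)=\min(1,\max(0,t))$.

The lazy walk stays put with probability $1/2$ and otherwise follows a random
edge. Let $(Pf)(u)$ be the expected value of $f$ after one step from $u$, and let
$L=I-P$. This operator is self-adjoint for $\ip fg=\sum_u d(u)f(u)g(u)$. The
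\emph{energy} of $f$ is
\[
 \En(f)=\ip f{Lf}=\frac12\sum_{\{u,u'\}\in E}(f(u)-f(u'))^2 .
\]

For a function $a:V\to(0,\infty)$, the \emph{$a$-walk} is the lazy walk that at
each visit to a vertex $u$, including the initial visit, dies with probability
$a(u)/(1+a(u))$. Let $R_a=(L+a)^{-1}$, and write
$(R_ag)(u)=\sum_zR_a(u,z)g(z)d(z)$. The kernel $R_a(u,z)$ is symmetric,
non-negative and non-increasing in $a$, and $R_aa=1$. The $a$-walk from $u$ makes
$(1+a(z))R_a(u,z)d(z)$ visits to $z$ in expectation, and dies there with
probability $R_a(u,z)a(z)d(z)$. For a constant $\beta$, the $\beta$-walk takes
$1/\beta$ steps in expectation. The law of its endpoint is the PageRank vector
\[
 \pr_\beta(u,z)=\delta_\beta(u,z)\,d(z),\qquad\text{where }\
 \delta_\beta(u,z)=\beta R_\beta(u,z).
\]

\subsection{The Algorithms \texttt{Paint} and \texttt{Graze}}

Fix $\varepsilon\in(0,1)$. Given a target conductance $\phi\in(0,1)$ and a volume
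bound $k\le\mu(V)$, we set
\begin{align*}
 r&=\lceil1/\varepsilon\rceil, &
 \ell&=\lceil c_1\log(2m/\phi)\rceil,\\
 K&=\max\bigl(100,\lceil(16k)^{1/r}\rceil\bigr), &
 W&=\text{the least power of two that is at least }\ell^{3r+5}.
\end{align*}
Let $\alpha_r$ be the greatest power of two that is at most $\phi^2/\ell^6$, and
let $\alpha_h=\alpha_{h+1}/W^{3r}$ for $0\le h<r$. The constant $c_1$ depends only
on $\varepsilon$. By taking it large, we may assume that $\ell$ exceeds any given
function of $r$ and any given multiple of $\log(m/\alpha_0)$. We write $\poly$ for
any quantity bounded by
\[
 (1/\alpha_0)^{O(1)}=\ell^{O(r^3)}\phi^{-O(1)} .
\]

\paragraph{Tests and estimates.}
By a Chernoff bound, for $\xi,\nu\in(0,1]$, counting the endpoints of
$O(\ell/\xi^2\nu)$ walks from $u$ gives an estimate with
\begin{equation}\label{eqn:estimate}
 |\widehat{\pr}-\pr_\beta(u,z)|\le\xi\,(\nu+\pr_\beta(u,z)),
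\end{equation}
except with probability $e^{-\ell}$. Dividing by $d(z)$ gives the same guarantee
for $\delta_\beta(u,z)$. Each test and estimate below uses fresh coins and meets
its specification except with probability $e^{-\ell}$. \emph{In the analysis, we
condition each call on meeting its specification.} Our algorithms are halted after
$(m/\alpha_0)^{O(1)}$ steps, so this changes probabilities by at most
$e^{-\ell/2}$. For the same reason we ignore the rounding of real numbers to
$O(\ell)$ bits.

The letter $x$ always denotes a power of two. A vertex $z$ is
\emph{$(\alpha,x)$-dense} if the endpoint $y$ of the $\alpha$-walk from $z$
satisfies $2/x\le\delta_\alpha(z,y)<4/x$ with probability at least $1/\ell$. By
sampling endpoints and applying \eqref{eqn:estimate}, we get a test
$\mathtt{Dense}(z,\alpha,x)$ with expected time $x\cdot\poly$. It accepts every
dense vertex, and accepts only if $1/x\le\delta_\alpha(z,y)\le8/x$ with
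probability at least $1/2\ell$. So, if it accepts, then
\begin{equation}\label{eqn:accepted}
 \mu\{y:\delta_\alpha(z,y)\ge1/x\}\ \ge\ x/16\ell .
\end{equation}

\paragraph{Killing rates.}
The procedure \texttt{Paint} receives a vertex $z_0$, a rate $\alpha=\alpha_h$
with $h<r$, and a scale $2\le x\le16k$. It sets
\[
 \rho_i=\alpha W^{3i},\qquad \tau_i=\min\bigl(1,\,16K^i/\alpha x\bigr),
\]
and lets $t$ be the least $i\ge1$ with $\tau_i=1$. Note that $t\le r$. The
following objects are defined separately for each generation $1\le i<t$. We write
$\rho=\rho_i$, $\tau=\tau_i$, $\sigma=\rho\tau/\ell^2$ and
$B=\{\rho,2\rho,4\rho,\dots,1\}$. Then $|B|+1\le\ell$ and $\ln(1/\sigma)\le\ell$.

Let $\out_\beta(z,\eta)$ be the probability that the $\beta$-walk from $z$ ends at
a vertex $y$ with $R_\rho(z,y)\le\eta$. Sampling and \eqref{eqn:estimate} give two
tests with expected time $\poly/\tau$:
\begin{itemize}
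\item $\mathtt{Far}(y,z)$ accepts if $R_\rho(y,z)\le2\tau$, and rejects if
 $R_\rho(y,z)>4\tau$.
\item $\mathtt{Flag}_\beta(z)$ accepts if $\out_\beta(z,\tau)\ge1/16$, and rejects
 if $\out_\beta(z,2\tau)<1/32$.
\end{itemize}
For $\beta\in B$, run the $2\beta$-walk from $z$ and call $\mathtt{Flag}_\beta$
afresh at every visit. Let $e_\beta(z)$ be the probability that the initial call
accepts and no later call does. This is a fixed function of $z$, however
$\mathtt{Flag}$ behaves in the gap of its specification. Set $e_0(z)=\rho$ and
\[
 a=e_0+\sum_{\beta\in B}e_\beta .
\]
When the $a$-walk dies at $z$, we attribute its death to the \emph{cause}
$\beta\in B\cup\{0\}$ with probability $e_\beta(z)/a(z)$. The probability that the
$a$-walk from $u$ dies at $z$ of cause $\beta$ is then
\begin{equation}\label{eqn:p}
 p_{z,\beta}(u)=R_a(u,z)e_\beta(z)d(z)\ \le\ \pr_\rho(u,z)/\rho .
\end{equation}

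\paragraph{Grains.}
Let $\kappa=\ln(1+1/\alpha)\le\ell$. Define $\Psi(\zeta)$ to be $0$ for
$\zeta\le1/2$, to be $1$ for $\zeta\ge1$, and to be
$(1+\alpha)(1-e^{-\kappa(2\zeta-1)})$ in between. This function is continuous and
non-decreasing. It is very flat near its top, because
\begin{equation}\label{eqn:flat}
 \Psi'=2\kappa(1+\alpha-\Psi)\quad\text{on }(1/2,1).
\end{equation}
A \emph{grain} of generation $i$ consists of a center $z$, a cause $\beta\in B$, a
threshold $s\in[\sigma,1]$ and a value $w\in(0,1]$. Its function is
\[
 \gamma(u)=\clip\bigl(3w\Psi(\zeta(u))-1\bigr),\qquad\text{where }\
 \zeta(u)=\frac{p_{z,\beta}(u)}{s+\pr_\rho(u,z)/\ell^2},
\]
and its \emph{floor} is $\nu=\rho s/2d(z)$. The second term in the denominator
serves only to make $\zeta$ cheap to estimate. Generation $0$ has one grain, the
\emph{root}. It has center $z_0$, function
$\gamma=\clip(2x\,\delta_\alpha(z_0,\cdot)-1)$ and floor $\nu=1/2x$. By
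\eqref{eqn:p}, in every generation
\begin{equation}\label{eqn:floor}
 \gamma(y)>0\quad\text{implies}\quad\delta_{\rho_i}(z,y)\ge\nu .
\end{equation}

\algbox{
$\mathtt{Paint}(z_0,\alpha,x)$:
choose $\theta$ uniformly in $[1/3,2/3]$, and \texttt{Expand} the root.

\medskip
To \texttt{Expand} a grain of generation $i$ with center $z$, function $\gamma$
and floor $\nu$, repeat the following a
$\mathrm{Poisson}(4\ell^2\tau_{i+1}/\nu)$ number of times.
\begin{enumerate}
\item Draw a \emph{candidate} $y$ from $\pr_{\rho_i}(z,\cdot)$.
\item Compute $\hat\delta$ within $(\nu+\delta)/4$ of
 $\delta=\delta_{\rho_i}(z,y)$, and $w\in[\gamma(y)-\alpha,\gamma(y)]$.
\item If $w>0$, then with probability $\min(1,\nu/2\hat\delta)$ make $(y,w)$ an
 \emph{anchor} of generation $i+1$. If it is not made an anchor, skip steps 4
 and 5.
\item If $i+1=t$, print $y$ if $w>\theta$.
\item If $i+1<t$, then, with the parameters of generation $i+1$, repeat the
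 following a $\mathrm{Poisson}(1/\tau)$ number of times for each $\beta\in B$.
 \begin{enumerate}
 \item Draw $z'$ from $\pr_\beta(y,\cdot)$, and $s$ uniformly from $[0,d(z')]$.
 \item If $\sigma\le s\le1$ and $\mathtt{Far}(y,z')$ accepts, \texttt{Expand} the
  grain $(z',\beta,s,w)$.
 \end{enumerate}
\end{enumerate}}

The output of \texttt{Paint} has small boundary and is approximately squeezed
between two level sets of PageRank. The exception is that it may omit vertices that
have much smaller clusters of their own.

\begin{theorem}[\texttt{Paint}]\label{thm:paint}
Let $C$ be the set printed by $\mathtt{Paint}(z_0,\alpha_h,x)$. Let
\[
 A=\{u:\delta_{\alpha_h}(z_0,u)\ge1/x\},\qquad
 A^+=\{u:\delta_{\alpha_h}(z_0,u)>1/2x\},
\]
and let $T$ be the set of vertices that are $(\alpha_{h+1},x')$-dense for some
$x'\le x/K$. The procedure can be implemented with $O(\ell^2)$ bits of memory.
There is an event of probability at least $1-e^{-\ell}$ such that, writing
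$\Ex'X$ for the expectation of $X$ times its indicator,
\begin{itemize}
\item[\rm(P.1)] $\Ex'|\partial C|\le\phi x/\ell^3$,
\item[\rm(P.2)] $\Ex'\mu(C\setminus A^+)\le x/\ell^3$ and
 $\Ex'\mu(A\setminus(T\cup C))\le x/\ell^3$, and
\item[\rm(P.3)] $\Ex'[\text{running time}]\le Kx\cdot\poly$.
\end{itemize}
\end{theorem}

The algorithm \texttt{Graze} looks for parameters for which $A$ is large and $T$
is harmless. Call $(h,x)$ \emph{admissible} if $h\ge0$ and $2\le x\le16k/K^h$.
This forces $h<r$. Given the starting vertex $v$, let $\omega_h$ be the law of the
vertex reached from $v$ by an $\alpha_0$-walk, followed by an $\alpha_1$-walk, and
so on up to an $\alpha_{h-1}$-walk. Thus $\omega_0$ is concentrated on $v$.

\algbox{
$\mathtt{Graze}(G,v,\phi,k)$

\medskip
For $x=2,4,8,\dots$ up to $16k$, and for each $h$ such that $(h,x)$ is admissible,
repeat $\ell^{5h}$ times:
\begin{enumerate}
\item Draw $z$ from $\omega_h$.
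\item If $\mathtt{Dense}(z,\alpha_h,x)$ accepts, run
 $\mathtt{Paint}(z,\alpha_h,x)$ and stop.
\end{enumerate}}

\begin{theorem}[\texttt{Graze}]\label{thm:graze}
There are a constant $c=O(\varepsilon^{-3})$ and an absolute constant $c_0$ for
which the following holds. {\rm\texttt{Graze}} can be implemented so that on all
inputs it uses $O(\ell^2)$ bits of memory and time at most
$k^{1+\varepsilon}\ell^c/\phi^{c_0}$. Every set $S$ with
\[
 \mu(S)\le\min\bigl(k,\tfrac23\mu(V)\bigr)\qquad\text{and}\qquad
 \Phi(S)\le\phi^2/\ell^c
\]
has a subset $S^g$ of volume at least $\mu(S)/2$ such that for $v\in S^g$, with
probability at least $9/10$, the printed set $C$ is non-empty and
\begin{itemize}
\item[\rm(G.1)] $\Phi(C)\le\phi$,
\item[\rm(G.2)] $\mu(C\cap S)\ge(9/10)\mu(C)$, and
\item[\rm(G.3)] the running time is at most
 $\mu(C)\,k^{\varepsilon}\ell^c/\phi^{c_0}$.
\end{itemize}
\end{theorem}

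\subsection{Basic Inequalities about Killed Walks}\label{sec:basic}

\begin{proposition}[Confined walks]\label{pro:dense}
If $\pr_\alpha(z,X)\ge1/2$ for a set $X$, then $z$ is $(\alpha,x)$-dense for some
$2\le x\le16\mu(X)$.
\end{proposition}
\begin{proof}
With probability at least $1/4$, the endpoint $y$ satisfies
$1/4\mu(X)\le\delta_\alpha(z,y)\le1$. The intervals $[2/x,4/x)$ with
$2\le x\le16\mu(X)$ cover this range, and there are at most $\ell/4$ of them.
\end{proof}

\begin{proposition}[Displacement]\label{pro:schur}
For every positive function $a$ and every $f$,
\[
 \sum_{z,z'}d(z)a(z)R_a(z,z')a(z')d(z')\,(f(z)-f(z'))^2\le2\En(f).
\]
\end{proposition}
\begin{proof}
The quadratic $\En(g)+\ip a{(f-g)^2}$ is minimized by $g=R_a(af)$, and its minimum
is $\ip a{f^2}-\ip{af}{R_a(af)}$. As $R_aa=1$, this is half of the left-hand side.
The choice $g=f$ gives the value $\En(f)$.
\end{proof}

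For a function $f$ and a constant $\beta>0$, define $\osc_\beta\ge0$ by
\[
 \osc_\beta(z)^2=\sum_y\pr_\beta(z,y)(f(y)-f(z))^2 .
\]

\begin{proposition}[Oscillation]\label{pro:hardy}
If $e\ge0$ and $R_\beta e\le2$ everywhere, then $\ip e{\osc_\beta^2}\le6\En(f)$.
\end{proposition}
\begin{proof}
Let $g=\beta R_\beta f$ and $Y=\beta R_\beta(f^2)-g^2$, so that
$\osc_\beta^2=(f-g)^2+Y$. Let $\Gamma(u)=\sum_{u'}P(u,u')(g(u')-g(u))^2$. From
$L(g^2)=2gLg-\Gamma$ and $Lg=\beta(f-g)$, we obtain
$(L+\beta)Y=\beta(f-g)^2+\Gamma\ge0$. Hence
\[
 \ip eY=\ip{R_\beta e}{(L+\beta)Y}
 \le2\bigl(\beta\ip{f-g}{f-g}+2\En(g)\bigr)\le4\En(f),
\]
where the last step uses the minimizing property of $g$ from the previous proof.

The map $q\mapsto R_\beta(eq)$ is a non-negative matrix with row sums at most $2$,
so its spectral radius is at most $2$. This says that
$\ip e{q^2}\le2\ip q{(L+\beta)q}$ for all $q$. Taking $q=f-g=R_\beta Lf$ gives
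$\ip e{(f-g)^2}\le2\ip{Lf}{R_\beta Lf}\le2\En(f)$.
\end{proof}

The next inequality bounds the energy of a grain. It is essential that it holds
for each $z'$ separately.

\begin{proposition}[Ratios]\label{pro:ratio}
Let $s>0$, and let $p\ge0$ and $J\ge s$ be functions with $(L+a)p\ge0$ and
$(L+a)J\ge0$. Let $\zeta=p/J$, and let a bar denote rounding to the nearest point
of $[1/2,1]$. Then, for every vertex $z'$,
\[
 \sum_uR_a(z',u)\sum_{u'\sim u}\bigl(\bar\zeta(u')-\bar\zeta(u)\bigr)^2
 \le2p(z')/s .
\]
\end{proposition}
\begin{proof}
Let $U(b)=\int_0^b(\bar\eta-1/2)\,d\eta$. For $b,b'\ge0$, this convex function
satisfies $0\le U'(b)\le1/2$, $U(b)-bU'(b)\le0$, and
\[
 U(b')-U(b)-U'(b)(b'-b)\ge(\bar b'-\bar b)^2/2 .
\]
Let $Y=J\,U(\zeta)\ge0$. Fix $u$, put $b=\zeta(u)$, and let
$Y_0=U'(b)\,p+(U(b)-bU'(b))\,J$. Then $(L+a)Y_0\le(L+a)p/2$. The function $Y-Y_0$
vanishes at $u$, and is at least $s(\bar\zeta-\bar b)^2/2$ everywhere. Therefore
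\[
 \frac s{4d(u)}\sum_{u'\sim u}\bigl(\bar\zeta(u')-\bar\zeta(u)\bigr)^2
 \le\bigl((L+a)(Y_0-Y)\bigr)(u)\le\bigl((L+a)(p/2-Y)\bigr)(u).
\]
The outer inequality holds for every $u$. Apply $R_a$ to it, evaluate at $z'$, and
use $Y\ge0$.
\end{proof}

\subsection{The Analysis of \texttt{Paint}}

We fix a generation $1\le i<t$ and proceed in three steps. We first show that the
killing rate $a$ is neither too large nor too small. We then show that passing
from anchors to grains nearly preserves a function and its energy. Finally, we
show how to evaluate a grain.

\subsubsection*{Step 1: The killing rates}

Decomposing according to the last visit at which $\mathtt{Flag}_\beta$ accepts, we
find that for $\beta\in B$,
\begin{equation}\label{eqn:last}
 (1+2\beta)(R_{2\beta}e_\beta)(u)=
 \Pr[\text{$\mathtt{Flag}_\beta$ accepts at some visit of the $2\beta$-walk from $u$}].
\end{equation}
So $R_{2\beta}e_\beta\le1$. As $R_\beta=R_{2\beta}+\beta R_\beta R_{2\beta}$, we
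get $R_\beta e_\beta\le2$. Proposition~\ref{pro:hardy} now gives, for every $f$,
\begin{equation}\label{eqn:osc}
 \sum_{\beta\in B}\ip{e_\beta}{\osc_\beta^2}\le6\ell\,\En(f).
\end{equation}
This is the sense in which $a$ is not too large. For the other direction, define
\[
 q_{z,\beta}(u)=\bigl(p_{z,\beta}(u)-\pr_\rho(u,z)/\ell^2-\sigma\bigr)_+ .
\]
For $\beta\in B$, this is the length of the set of thresholds $s\in[\sigma,1]$ for
which a grain with center $z$ and cause $\beta$ has $\zeta(u)\ge1$. Call $u$
\emph{loose} if $\out_\beta(u,\tau)\ge1/16$ for some $\beta\in B$ with
$\beta\ge\ell\rho$.

\begin{lemma}[Early death]\label{lem:death}
For every $u$, we have $\sum_z\sum_{\beta\in B\cup\{0\}}q_{z,\beta}(u)\ge1/10$. If
$u$ is loose, then the same holds with the cause $0$ omitted.
\end{lemma}
\begin{pro}
\end{pro}
\begin{proof}
Let $N=\{u\}\cup\{z:R_\rho(u,z)>\tau/2\}$. As $\sum_zR_\rho(u,z)d(z)=1/\rho$, we
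have $|N|\le3/\rho\tau$. So, summed over $z\in N$ and all causes, $q$ falls short
of $p$ by at most $1/\ell+3/\ell$. It thus suffices to show that the $a$-walk from
$u$ dies in $N$ with probability at least $1/8$, and, when $u$ is loose, that it
dies in $N$ of a cause in $B$ with probability at least $1/8-2/\ell$.

We first observe that
\begin{equation}\label{eqn:stay}
 \begin{gathered}
 \text{if $\beta\ge\rho$ and $\out_\beta(u,\tau)<1/16$, then}\\
 \text{the $\beta$-walk from $u$ leaves $N$ with probability less than $1/8$.}
 \end{gathered}
\end{equation}
Indeed, $g=R_\rho(u,\cdot)$ satisfies $Pg\le(1+\beta)g$. So its value along the
$\beta$-walk, set to $0$ after death, is a supermartingale. Once this value is at
most $\tau/2$, it never exceeds $\tau$ again with probability at least $1/2$.

Suppose that no $\beta\in B$ has $\out_\beta(u,\tau)\ge1/16$. Then $u$ is not
loose. The $a$-walk can be coupled to die no later than the $\rho$-walk, and
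\eqref{eqn:stay} finishes this case.

Otherwise, let $\beta$ be the greatest such element of $B$. Then
$\mathtt{Flag}_\beta(u)$ accepts, and $\beta\ge\ell\rho$ if $u$ is loose. If
$\beta=1$, then $e_1(u)\ge2/3$, since the $2$-walk dies at once with this
probability. So the $a$-walk dies at its initial visit with probability at least
$2/5$. It does so of cause $0$ with probability at most $\rho$, which is at most
$1/\ell$ if $u$ is loose.

If $\beta<1$, run the $a$-walk and the $2\beta$-walk along one trajectory, with
independent decisions to die. At each visit to a vertex $z$, declare a
\emph{strike} with probability $e_\beta(z)/(1+e_\beta(z))$, coupled so that a
strike kills the $a$-walk if it is still alive. Let $Z$ count the strikes at the
visits of the $2\beta$-walk. By \eqref{eqn:last}, $\Ex Z\ge1/2$ from $u$, and
$\Ex Z\le1$ from every starting vertex. By the Markov property at the first
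strike, $1/2\le2\Pr[Z\ge1]$. Now apply \eqref{eqn:stay} to $2\beta$. With
probability at least $1/4-1/8$, the $a$-walk dies in $N$ during the life of the
$2\beta$-walk. It dies of cause $0$ during that life with probability at most
$\rho(1+1/2\beta)$, which is at most $2/\ell$ if $u$ is loose.
\end{proof}

\subsubsection*{Step 2: From anchors to grains}

\begin{lemma}[One generation]\label{lem:gen}
Let $f:V\to[0,1]$ and $\ell^2\le H\le\ell^{3r}$. Suppose that the anchors $(y,w)$
of generation $i$ form a Poisson process such that
\begin{itemize}
\item[\rm(A.1)] $0<w\le f(y)$ for every anchor,
\item[\rm(A.2)] the anchors at $y$ have intensity at most $H\tau d(y)$, and
\item[\rm(A.3)] if $f(y)>\alpha$, the anchors at $y$ with $w\ge f(y)-\alpha$ have
 intensity at least $\ell^2\tau d(y)$.
\end{itemize}
Let $f'$ be the maximum of the functions of the grains they create, or $0$ if
there are none. There is an event of probability at least $1-e^{-2\ell}$ on which
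every vertex is in the support of at most $8H$ grains and
\begin{equation}\label{eqn:lose}
 \mu\{u\text{ loose}:f(u)=1>f'(u)\}\le W\En(f)/\rho .
\end{equation}
With $\Ex'$ denoting expectation restricted to this event,
\begin{align}
 \Ex'\mu(\supp f'\setminus\supp f)&\le W\En(f)/\rho,\label{eqn:gain}\\
 \Ex'\En(f')&\le W\bigl(\En(f)+\rho\,\mu(\supp f)\bigr).\label{eqn:energy}
\end{align}
\end{lemma}

\begin{proof}
Let $F(u)\ge0$ be the maximum of $w\Psi(\zeta(u))$ over the grains, so that
$f'=\clip(3F-1)$.

Given the anchors, the grains form a Poisson process. An anchor at $y$ contributes
intensity $\delta_\beta(y,z)\,ds/\tau$ to the grains with center $z$ and cause
$\beta$, multiplied by the probability that $\mathtt{Far}(y,z)$ accepts. As
$\delta_\beta\le R_\rho$, this contribution is at most $4\,ds$. By (A.1), (A.2)
and the symmetry of $\delta_\beta$, the expected number of grains with center $z$,
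cause $\beta$, threshold in $ds$ and anchor at $y$ is at most
\begin{equation}\label{eqn:mean}
 H\,\pr_\beta(z,y)\,ds .
\end{equation}
Such grains exist only if $y\in\supp f$, and their values are at most $f(y)$.

\medskip\noindent\emph{The good event.}
Set $\osc_0=f$, and for every cause $\beta$ define
\[
 \lambda(z,\beta)=f(z)-8\,\osc_\beta(z)-\alpha .
\]
Suppose that $e_\beta(z)>0$ and $\lambda(z,\beta)>0$. Then $\beta\in B$, and
$\out_\beta(z,2\tau)\ge1/32$ because $\mathtt{Flag}_\beta(z)$ can accept. By
Chebyshev's inequality, the vertices $y$ with $R_\rho(z,y)\le2\tau$ and
$f(y)\ge\lambda(z,\beta)+\alpha$ have $\pr_\beta(z,\cdot)$-measure at least
$1/64$. By (A.3), the grains with center $z$, cause $\beta$ and value at least
$\lambda(z,\beta)$ have expected intensity at least $(\ell^2/64)\,ds$.

We apply Chernoff bounds for sums of bounded terms over a Poisson process. Except
with probability $e^{-\Omega(\ell^2)}$, the anchors are such that this intensity
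is at least $(\ell^2/128)\,ds$ for all such $(z,\beta)$, and the total intensity
is at most $2H\,ds$ for all $(z,\beta)$.

Let $\underline F(u)$ be the greatest number such that the pairs $(z,\beta)$ with
$\lambda(z,\beta)\ge\underline F(u)$ have total weight $q_{z,\beta}(u)$ at least
$1/20$. It exists by Lemma~\ref{lem:death}. If $\underline F(u)>0$, then the
number of grains with $\zeta(u)\ge1$ and value at least $\underline F(u)$ is
Poisson with mean at least $\ell^2/2560$. On the other hand, $\Psi(\zeta(u))>0$
requires $s<2p_{z,\beta}(u)$, so the number of grains with $\Psi(\zeta(u))>0$ is
Poisson with mean at most $4H$. Thus, with probability at least $1-e^{-2\ell}$,
every vertex lies in the support of at most $8H$ grains, and $F\ge\underline F$
everywhere. This is our event.

The pairs with $\lambda>\underline F(u)$ have total $q$-weight less than $1/20$.
As $p\ge q$, Lemma~\ref{lem:death} gives
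\begin{equation}\label{eqn:median}
 \sum_{(z,\beta):\ \lambda(z,\beta)\le\underline F(u)}p_{z,\beta}(u)\ge1/20 .
\end{equation}
For loose $u$, this remains true when the sum is restricted to $\beta\in B$.

\medskip\noindent\emph{The volumes.}
Define the symmetric weights
\[
 c(z,\beta;z',\beta')=d(z)e_\beta(z)R_a(z,z')e_{\beta'}(z')d(z').
\]
Summing over $(z',\beta')$ gives $d(z)e_\beta(z)$, and summing over both causes
gives the weights of Proposition~\ref{pro:schur}. As $1\le a(u)/\rho$, that
proposition and \eqref{eqn:osc} imply
\[
 \Delta:=\sum_ud(u)\sum_{z}\sum_{\beta\in B}p_{z,\beta}(u)
 \bigl[(f(u)-f(z))^2+\osc_\beta(z)^2\bigr]\le8\ell\,\En(f)/\rho .
\]
Suppose that $u$ is loose and $f(u)=1>f'(u)$. Then $\underline F(u)\le F(u)<2/3$.
So every pair in \eqref{eqn:median} has $f(u)-f(z)+8\,\osc_\beta(z)>1/4$, and $u$
contributes $\Omega(d(u))$ to $\Delta$. This proves \eqref{eqn:lose}.

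Next, $(F(u)-f(u))_+^2$ is at most the sum of $(w-f(u))_+^2$ over the grains with
$s<2p_{z,\beta}(u)$. By \eqref{eqn:mean},
$\Ex\sum_ud(u)(F(u)-f(u))_+^2\le4H\Delta$. As $F-f>1/3$ on
$\supp f'\setminus\supp f$, this proves \eqref{eqn:gain}.

\medskip\noindent\emph{The energy.}
Consider an edge $\{u,u'\}$ with $F(u')>F(u)$, and a grain that attains the maximum
at $u'$. Then $w\Psi(\zeta(u))\le F(u)<w\Psi(\zeta(u'))$. So there is a $b$ between
$\zeta(u)$ and $\zeta(u')$ with $w\Psi(b)=F(u)$. Integrating \eqref{eqn:flat} from
$b$ to $\zeta(u')$, and using $F\ge\underline F$, we get
\[
 F(u')-F(u)\le2\kappa\,\bigl((w-\underline F(u))_++\alpha\bigr)\,
 \bigl(\bar\zeta(u')-\bar\zeta(u)\bigr).
\]
By \eqref{eqn:median},
\[
 (w-\underline F(u))_+^2+\alpha^2\le
 20\sum_{z',\beta'}R_a(u,z')e_{\beta'}(z')d(z')
 \bigl[(w-\lambda(z',\beta'))_+^2+\alpha^2\bigr].
\]
We square the first inequality, substitute the second, and sum over all edges and
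all grains. Proposition~\ref{pro:ratio} applies to each grain, with
$p=p_{z,\beta}$ and $J=s+\pr_\rho(\cdot,z)/\ell^2$, because $a\ge\rho$. It yields
\[
 \En(F)\le O(\ell^2)\sum_{\text{grains }(z,\beta,s,w)}\frac1s\sum_{z',\beta'}
 c(z,\beta;z',\beta')\bigl[(w-\lambda(z',\beta'))_+^2+\alpha^2\bigr].
\]
We take expectations using \eqref{eqn:mean} and $\int_\sigma^1ds/s\le\ell$. This
bounds $\Ex'\En(F)$ by $O(\ell^3H)$ times
\begin{multline*}
 \sum_{z}\sum_{\beta\in B}\sum_{z',\beta'}c(z,\beta;z',\beta')
 \sum_{y\in\supp f}\pr_\beta(z,y)\\
 \times\bigl[(f(y)-f(z))^2+(f(z)-f(z'))^2+\osc_{\beta'}(z')^2+\alpha^2\bigr].
\end{multline*}
The four terms are bounded as follows.
\begin{itemize}
\item The first contributes at most $6\ell\,\En(f)$, by \eqref{eqn:osc}.
\item The second contributes at most $2\En(f)$, by Proposition~\ref{pro:schur}.
\item The third contributes at most $6\ell\,\En(f)+\rho\ip ff$, by
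 \eqref{eqn:osc} and the definitions of $e_0$ and $\osc_0$.
\item The fourth contributes at most $\alpha^2\ell\,\mu(\supp f)$, because
 $e_\beta\le1$ and $\sum_zd(z)\pr_\beta(z,y)=d(y)$.
\end{itemize}
Now \eqref{eqn:energy} follows from $\En(f')\le9\En(F)$, $\alpha^2\le\rho$ and
$W\ge\ell^5H$.
\end{proof}

\subsubsection*{Step 3: Evaluating a grain}

We use the following form of Nisan's theorem~\cite{Nisan}. For every $b$, there is
a generator that stretches a seed of $O(b^2)$ bits to $2^b$ blocks of $b$ bits, and
that fools every read-once branching program of width $2^b$ reading one block per
step to within $2^{-b}$. Each block can be computed from the seed in time
$b^{O(1)}$ and space $O(b)$.

\begin{lemma}[Evaluation]\label{lem:eval}
Step 2 of {\rm\texttt{Expand}} can be carried out with $O(\ell^2)$ bits of memory.
Its expected time is $x\cdot\poly$ for the root, and $\poly/\tau_i$ for a grain of
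generation $i\ge1$.
\end{lemma}
\begin{proof}
For the root, this follows from \eqref{eqn:estimate}. For the other grains, we
obtain $\hat\delta$ by estimating $\pr_\rho(y,z)=\delta_\rho(z,y)d(z)$ with walks
from $y$. This takes time $\poly/\tau$, as $\nu d(z)\ge\rho\sigma/2$.

Let $g=s+\pr_\rho(y,z)$. The denominator of $\zeta(y)$ is at least $g/\ell^2$, its
numerator is at most $g/\rho$, and $\Psi$ is $4\kappa$-Lipschitz. So it suffices
to estimate $\pr_\rho(y,z)$ and $p_{z,\beta}(y)$ to within $\xi g$, for a suitable
$\xi=1/\poly$. The first estimate is given by \eqref{eqn:estimate}, and it tells
us $g$ up to a factor of $2$. As $p_{z,\beta}(y)\le g/\rho$, the second can be
obtained from $\Theta(\ell/\xi^2\rho g)$ independent trials of the $a$-walk. We
cannot afford to simulate them all in full.

We can toss a coin of bias $e_{\beta'}(u)$ in expected time $\poly/\tau$, directly
from its definition. Given several coins, we can select one with probability
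proportional to its bias by tossing uniformly chosen coins until one comes up
heads. (This is the Bernoulli race of~\cite{DHKN}.) We can therefore turn a
$\rho$-walk into an $a$-walk. At each visit that the $\rho$-walk survives, we kill
it with probability $(a-\rho)/(1+a)$. When it dies, we select the cause. Each such
decision takes expected time $\poly/\tau$.

In each trial, we first run the $\rho$-walk alone. If it misses $z$, the trial
scores $0$. Only if it visits $z$ do we replay it and make the expensive
decisions. This happens with probability at most
$(1+\rho)R_\rho(y,z)d(z)\le2g/\rho$. So the expected number of replays is $\poly$,
and the total expected time is $\poly/\tau$.

To replay a walk without storing it, we truncate it to $\ell/\rho$ steps and
generate it from a fresh seed of Nisan's generator, with $b=O(\ell)$. The expensive
decisions use true random bits. If we fix these bits for every pair of a time and
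a vertex, then the score is computed by a read-once branching program of width
$O(|V|)$ in the blocks that drive the walk. So is the event that the walk visits
$z$. Thus truncation and the generator change both probabilities by
$e^{-\Omega(\ell)}$, which is negligible beside $\xi\sigma$. We store one seed and
a constant number of vertices and counters.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:paint}}

Write $\alpha=\alpha_h$. For $0\le i<t$, let $f_i$ be the maximum of the functions
of the grains of generation $i$. Although the algorithm works depth-first, its
coins are independent, so we may expose them one generation at a time.

\medskip\noindent\emph{The anchors.}
Consider one grain of generation $i$ and a vertex $y$ in its support. By
\eqref{eqn:floor}, $\delta/2\le\hat\delta\le3\delta/2$. So the candidates at $y$
that pass the coin toss of step 3 have intensity between $\ell^2\tau_{i+1}d(y)$ and
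$4\ell^2\tau_{i+1}d(y)$. Hence, given generation $i$, the anchors of generation
$i+1$ form a Poisson process that satisfies (A.1) and (A.3) for $f_i$. It satisfies
(A.2) with $H$ equal to $4\ell^2$ times the greatest number of grains whose
supports share a vertex. By induction, on the events of Lemma~\ref{lem:gen} we may
take $H=\ell^{3(i+1)}$.

As $\tau_t=1$, except with probability $|V|e^{-\ell^2}$ every $y$ with
$f_{t-1}(y)>\alpha$ has an anchor in generation $t$ of value at least
$f_{t-1}(y)-\alpha$. In that case,
\begin{equation}\label{eqn:sandwich}
 \{f_{t-1}>\theta+\alpha\}\subseteq C\subseteq\{f_{t-1}>\theta\}.
\end{equation}
The event of the theorem is the intersection of all these events. When $\Ex'$ is
applied to a quantity determined by generations up to $i$, we restrict only to the
events of those generations.

\medskip\noindent\emph{The functions.}
The function $f_0$ equals $1$ on $A$. Its support is $A^+$, which has volume at
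most $2x$. It is a non-decreasing $2x$-Lipschitz function of
$g=\delta_\alpha(z_0,\cdot)$, so
\[
 \En(f_0)\le2x\ip{f_0}{Lg}\le2x\ip{f_0}{(L+\alpha)g}=2x\alpha f_0(z_0)\le2\alpha x .
\]
We claim that for all $i<t$,
\[
 \Ex'\En(f_i)\le4W\rho_ix\qquad\text{and}\qquad
 \Ex'\mu(\supp f_i\setminus A^+)\le4ix/W .
\]
The second bound implies $\Ex'\mu(\supp f_i)\le3x$. If the claim holds for $i-1$,
then $W\,\Ex'\En(f_{i-1})/\rho_i\le4x/W$, and the claim for $i$ follows from
\eqref{eqn:gain} and \eqref{eqn:energy}. Together with \eqref{eqn:sandwich}, this
proves the first half of (P.2).

Suppose that $u$ is not loose in generation $i$. As
$\ell\rho_i\le\alpha_{h+1}\in B$, the $\alpha_{h+1}$-walk from $u$ ends in
$\{R_{\rho_i}(u,\cdot)>\tau_i\}$ with probability at least $15/16$. This set has
volume at most $1/\rho_i\tau_i\le x/16K$. By Proposition~\ref{pro:dense},
$u\in T$. So \eqref{eqn:lose} shows that in each generation the set $\{f_i=1\}$
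loses expected volume at most $4x/W$ outside $T$. This proves the second half of
(P.2).

\medskip\noindent\emph{The boundary.}
Let $f=f_{t-1}$. By \eqref{eqn:sandwich},
$|\partial C|\le|\partial\{f>\theta\}|+\mu\{\theta<f\le\theta+\alpha\}$. The
threshold $\theta$ is independent of $f$. By Cauchy--Schwarz, the average of the
right-hand side over $\theta$ is at most
\[
 3\sum_{\{u,u'\}\in E}|f(u)-f(u')|+3\alpha\mu(\supp f)
 \le3\sqrt{2\En(f)\mu(\supp f)}+3\alpha\mu(\supp f).
\]
As $\rho_{t-1}\le\alpha_{h+1}/W^3$, we conclude that
$\Ex'|\partial C|\le15x\sqrt{\alpha_{h+1}}/W+9\alpha x\le\phi x/\ell^3$.

\medskip\noindent\emph{Time and memory.}
In step 5(b), we draw the number of candidates of the prospective grain
\emph{before} calling $\mathtt{Far}$, and omit the call if this number is zero.
This does not change the distribution of the output.

The root has $8\ell^2\tau_1x\le K\cdot\poly$ candidates in expectation, and each
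costs $x\cdot\poly$. An anchor of generation $1\le i<t$ executes step 5(a) at most
$\ell/\tau_i$ times in expectation, at cost $\poly$ each. The expected number of
candidates arising from one execution is at most
\[
 \frac1{d(z')}\int_\sigma^1\frac{8\ell^2\tau_{i+1}d(z')}{\rho_is}\,ds
 \le\frac{8\ell^3\tau_{i+1}}{\rho_i}.
\]
So an anchor leads to $K\cdot\poly$ candidates in expectation. By
Lemma~\ref{lem:eval}, each costs $\poly/\tau_i$, including the call to
$\mathtt{Far}$. By (A.2), the expected number of anchors in generation $i$ is at
most $3\ell^{3r}\tau_ix$. Multiplying these bounds gives (P.3).

The recursion has depth at most $r$ and stores $O(\ell)$ bits per level. Only one
evaluation is in progress at any time. \qed

\subsection{Proof of Theorem~\ref{thm:graze}}

The worst-case time bound is enforced by a counter, and the memory bound follows
from Theorem~\ref{thm:paint}. We choose $c$ so that
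$\phi^2/\ell^c\le\alpha_0/\ell^{5r+3}$. We will show that if $v$ is drawn from
$\psi_S$, then the conclusions fail with probability $O(r/\ell)\le1/20$. The
existence of $S^g$ then follows from Markov's inequality.

Imagine that the samples for all admissible pairs are drawn in advance. There are
at most $\ell^{5r}$ of them. A lazy walk of $j$ steps started from $\psi_S$ leaves
$S$ with probability at most $j\Phi(S)/2$ \cite[Proposition~2.5]{ST}. So, for a
sample $z$ from $\omega_h$, the expectation of $\pr_{\alpha_h}(z,V\setminus S)$ is
at most $\Phi(S)/\alpha_0$. With probability at least $1-1/\ell$, every sample
satisfies
\begin{equation}\label{eqn:leak}
 \pr_{\alpha_h}(z,V\setminus S)\le1/\ell^2 .
\end{equation}
In particular, by Proposition~\ref{pro:dense}, $v$ is $(\alpha_0,x)$-dense for an
admissible $x$. So \texttt{Paint} is called.

Now fix $v$. Call an admissible pair $(h,x)$ \emph{light} if the
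$(\alpha_h,x)$-dense vertices have $\omega_h$-measure less than $\ell^{1-5h}$. For
a pair that is not light, some sample is dense except with probability
$e^{-\ell}$. Let $T_h$ be the union, over the light pairs $(h,x)$, of the sets of
$(\alpha_h,x)$-dense vertices. Then $\omega_{h+1}(T_{h+1})\le\ell^{-5h-3}$. There
are at most $\ell^{5h+1}$ samples from $\omega_h$. By Markov's inequality, except
with probability $O(r/\ell)$, for every $h$ all of them satisfy
\begin{equation}\label{eqn:light}
 \pr_{\alpha_h}(z,T_{h+1})\le1/32\ell .
\end{equation}

Suppose that the algorithm calls $\mathtt{Paint}(z,\alpha_h,x)$. Every pair
$(h+1,x')$ with $2\le x'\le x/K$ is admissible and has already been tried without
success. So all these pairs are light, and $T\subseteq T_{h+1}$. From
\eqref{eqn:accepted}, \eqref{eqn:light} and \eqref{eqn:leak}, we get
\[
 \mu(A)\ge x/16\ell,\qquad\mu(A\cap T)\le x/32\ell,\qquad
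 \mu(A^+\setminus S)\le2x/\ell^2 .
\]
By Theorem~\ref{thm:paint} and Markov's inequality, except with probability
$O(1/\ell)$,
\[
 \mu(C)\ge x/64\ell,\qquad\mu(C\setminus S)\le3x/\ell^2,\qquad
 |\partial C|\le\phi x/\ell^2 ,
\]
and the search and the call to \texttt{Paint} together take time $Kx\cdot\poly$.
This gives (G.2), and gives (G.3) because $K\le100k^\varepsilon$. By (G.2),
$\mu(C)\le(20/27)\mu(V)$. So $\Phi(C)\le3|\partial C|/\mu(C)\le\phi$. \qed

\section{Almost-Linear Time Graph Partitioning in Small Space}\label{sec:partition}

The partitioning algorithm of~\cite{ST} repeatedly deletes the clusters it finds.
We cannot do this, as we do not remember them. Instead, we paint many clusters
independently, at a density low enough that they rarely overlap. We lose a
polylogarithmic factor in the balance, where~\cite{ST} loses a constant.

In this section $k=\mu(V)$, and we assume that the algorithm can sample from
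$\psi_V$. We say that $z$ \emph{passes} for an admissible pair $(h,x)$ if
$\mathtt{Dense}(z,\alpha_h,x)$ accepts and a volume test also accepts. The volume
test accepts if $\psi_V\{\delta_{\alpha_h}(z,\cdot)\ge1/4x\}\le2/3$, and rejects if
$\psi_V\{\delta_{\alpha_h}(z,\cdot)>1/2x\}>3/4$. By sampling, it takes expected
time $x\cdot\poly$. Let $\pi_{h,x}$ be the probability that a vertex drawn from
$\psi_V$ passes, and let $\eta_{h,x}=x/(\ell^{4h+2}k)$.

\algbox{
$\mathtt{LeanPartition}(G,\phi)$
\begin{enumerate}
\item For each admissible pair, compute by sampling a $\hat\pi_{h,x}$ within
 $(\pi_{h,x}+\eta_{h,x})/4$ of $\pi_{h,x}$.
\item Among the pairs with $\hat\pi_{h,x}\ge\eta_{h,x}$, choose one that maximizes
 $\ell^{4h}\hat\pi_{h,x}$. If there is none, stop.
\item Repeat $N=\lceil\hat\pi_{h,x}k/\ell^3x\rceil$ times: draw vertices from
 $\psi_V$ until one, $z$, passes, and run $\mathtt{Paint}(z,\alpha_h,x)$.
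\end{enumerate}}

\begin{theorem}[\texttt{LeanPartition}]
There are a constant $c=O(\varepsilon^{-3})$ and an absolute constant $c_0$ such
that {\rm\texttt{LeanPartition}} can be implemented with $O(\ell^2)$ bits of memory
and time at most $m^{1+\varepsilon}\ell^c/\phi^{c_0}$. If some set $S$ has
$\mu(S)\le\mu(V)/2$ and $\Phi(S)\le\phi^2/\ell^c$, then with probability at least
$9/10$ the printed set $D$ satisfies
\[
 \Phi(D)\le\phi\qquad\text{and}\qquad
 \mu(S)/\ell^{4r+6}\le\mu(D)\le(5/6)\mu(V).
\]
\end{theorem}
\begin{proof}
As in \eqref{eqn:leak}, at least half of $S$ by volume consists of vertices $z$
with $\pr_{\alpha_0}(z,V\setminus S)\le1/\ell^2$. Each of them is
$(\alpha_0,x)$-dense for some $x\le16\mu(S)$. It also passes the volume test for
that $x$, because $\mu(S)+4x/\ell^2\le2k/3$. So some $x\le16\mu(S)$ has
$\pi_{0,x}\ge\mu(S)/2\ell k$, and this pair qualifies in step 2.

Let $(h,x)$ be the chosen pair, and drop its subscripts. Then $\pi$ and $\hat\pi$
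are within a factor of $2$, and $\hat\pi\ge\mu(S)/(4\ell^{4r}k)$. For
$2\le x'\le x/K$, the pair $(h+1,x')$ either did not qualify or did not beat
$(h,x)$. In both cases, $\pi_{h+1,x'}=O(\pi/\ell^4)$. For such a pair the volume
test always accepts, as $4x'\le64k/K<2k/3$. Hence $\psi_V(T)=O(\pi/\ell^3)$.

Let $z_1,\dots,z_N$ be the seeds used in step 3, and let $A_j$, $A_j^+$ and $C_j$
be their sets from Theorem~\ref{thm:paint}. The seeds are independent, and the law
of each is at most $\psi_V/\pi$. As $\psi_V$ is stationary,
\[
 \Ex\,\mu(A_j\cap T)\le x\,\Ex\,\pr_{\alpha_h}(z_j,T)=O(x/\ell^3).
\]
By the symmetry of $\delta_{\alpha_h}$, each vertex lies in $A_j$ with probability
at most $x/\pi k$. So
\[
 \Ex\sum_{i<j}\mu(A_i\cap A_j)\le N(N-1)\,x^2/\pi k=O(Nx/\ell^3).
\]
We combine these bounds with \eqref{eqn:accepted}, Theorem~\ref{thm:paint} and
Markov's inequality. Except with probability $O(1/\ell)$,
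\[
 \mu(D)\ge Nx/32\ell,\qquad
 |\partial D|\le\sum_j|\partial C_j|\le\phi Nx/\ell^2,\qquad
 \sum_j\mu(C_j\setminus A_j^+)\le Nx/\ell^2 .
\]
The first inequality gives the required lower bound on $\mu(D)$. If $N=1$, the
volume test gives $\mu(D)\le3k/4+16k/\ell^2$. If $N\ge2$, then
$\mu(D)\le3Nx=O(k/\ell^3)$. In both cases $\mu(D)\le5k/6$, and so
$\Phi(D)\le5|\partial D|/\mu(D)\le\phi$.

Step 1 uses $O(\ell/\eta_{h,x})$ tests for each pair, and so takes expected time
$k\cdot\poly$. Step 3 makes $N/\pi\le(k/x)\cdot\poly$ tests in expectation, and
$N$ calls to \texttt{Paint}, where $Nx=O(k)$. So, except with probability
$O(1/\ell)$, the total time is $Kk\cdot\poly$. We enforce this bound with a
counter.
\end{proof}

\end{document}
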